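# The Number of Pivot Sequences Needed Along a Matrix Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes that factor a family of matrices often keep one pivot sequence until some multiplier exceeds a threshold $T$. This paper asks how often the sequence must change when the matrices are real, $n\times n$, nonsingular, and polynomial of degree $d$ in one parameter. For every fixed $T$ the worst-case number is exponential in $n$, however the sequences are chosen. This happens on a line segment of matrices whose condition numbers are below 3. For $T\le\sqrt n$ the exponent is $n/T$, up to constants and factors logarithmic in $T$. For $T\ge n^{3/2}$ the worst-case number has exact order $dn^2$. That order is attained in expectation by a randomized restart rule which sees only the current matrix and keeps element growth polynomial. Only pivot sequences are counted, not the work of finding them.

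**1. Introduction.** Let $A(t)$, $0\le t\le1$, be a continuous, piecewise continuously differentiable path of real nonsingular $n\times n$ matrices, $n\ge2$. Typical examples are the Jacobian of a nonlinear system along a curve and the matrix $I-hJ$ of an implicit integration formula as the step size varies. A *pivot sequence* is an ordering $\sigma=(\sigma_1,\dots,\sigma_n)$ of the rows, with permutation matrix $P$. Given $T\ge1$, call $\sigma$ *$T$-admissible* for a nonsingular matrix $A$ if

$$PA=LU,\qquad |l_{ij}|\le T\quad\text{for all } i,j, \tag{1.1}$$

with $L$ unit lower triangular and $U$ upper triangular. These are the sequences that threshold pivoting [4] accepts, and $T=1$ is partial pivoting.

Sparse codes try to keep $\sigma$ from one factorization to the next, because a new sequence changes the structure of the factors [2]. The Doolittle updating algorithm of Dennis and Marwil [3] depends on such reuse. They prove that a sequence chosen by threshold pivoting close enough to a root also factors the Jacobian at the root [3, Corollary 3.5], and they suggest restarting when the sequence has to change. The question studied here is how many restarts this criterion can cause.

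Let $N_T(A)$ be the least number of closed subintervals into which $[0,1]$ can be cut so that on each of them a single sequence is $T$-admissible throughout. For $d\ge1$ put

$$N(n,d,T)=\sup N_T(A), \tag{1.2}$$

the supremum being over paths whose entries are polynomials of degree at most $d$. The sequences may be chosen with full knowledge of the path, so a lower bound applies to every strategy that enforces (1.1).

With $m=\lfloor (n-2)/(15T\log 3T)\rfloor$ and an absolute constant $C$, we prove

$$d(2^m-1)<N(n,d,T)\le d\exp\Big(\frac{Cn\log 3T}{T}\Big),\qquad 1\le T\le\sqrt n, \tag{1.3}$$

$$d\lfloor n^2/4\rfloor<N(n,d,T)\le 10\,dn^2,\qquad T\ge n^{3/2}. \tag{1.4}$$

Both lower bounds hold for every $T\ge1$. Thus $\log N(n,1,n^\alpha)=n^{1-\alpha+o(1)}$ for $0\le\alpha\le\frac12$, and no threshold $n^\alpha$ with $\alpha<1$ gives a polynomial count. For partial pivoting we obtain

$$2^{\lfloor n/2\rfloor-1}\le N(n,1,1)\le n^32^n. \tag{1.5}$$

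The paths behind the exponential bounds start at an orthogonal matrix and add $t$ times its second row to its first.

We know of no earlier bounds on $N$. Work on threshold pivoting [8], on element growth [11], [13], and on the permutation produced by partial pivoting [6] concerns one matrix at a time. The closest result is that of Shah and Urschel [11], who show that every nonsingular matrix has a row order with polynomial growth. The upper bound in (1.4) covers a whole path by such orders, and uses the least possible number of them, up to a constant, in the worst case. It rests on Lyons's nested determinantal samples [9]. We claim no novelty for using those samples to order the rows of one matrix; the new point is how long the order survives. Exponential parametric complexity is known in linear programming [10], and Vavasis [14] showed that pivot choices can carry out a computation. Here the difficulty is to defeat all the choices that a threshold leaves open.

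Section 2 describes the restart rule. Section 3 contains the upper bounds and Section 4 the examples that give the lower bounds.

**2. A Determinantal Restart Rule.** For a set $S$ of $k$ rows, let $\Delta_S(A)$ be the minor of $A$ in the rows $S$ and the first $k$ columns, with $\Delta_\emptyset=1$. Write $S+i$ for $S\cup\{i\}$. A pivot sequence is equivalent to the chain of sets $S_k=\{\sigma_1,\dots,\sigma_k\}$.

If $\Delta_{S_{k-1}}\ne0$, there is exactly one way to add a combination of earlier columns to column $k$ so that the result vanishes in the rows $S_{k-1}$. Call the result the $k$th *reduced column*. By the Schur complement formula its entry in row $i\notin S_{k-1}$ is $\pm\Delta_{S_{k-1}+i}/\Delta_{S_{k-1}}$. The threshold test asks that the entry in row $\sigma_k$ have at least $1/T$ times the largest modulus in this column.

LEMMA 2.1. *Let $A$ be nonsingular.*

(a) *$\sigma$ is $T$-admissible for $A$ if and only if*

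$$|\Delta_{S_{k-1}+i}(A)|\le T|\Delta_{S_k}(A)|\qquad\text{for } 1\le k\le n,\ i\notin S_{k-1}. \tag{2.1}$$

(b) *If $R$ is nonsingular and upper triangular, then $A$ and $AR$ have the same $T$-admissible sequences.*

(c) *A sequence that is $T$-admissible for matrices arbitrarily close to $A$ is $T$-admissible for $A$.*

*Proof.* The multipliers are, up to sign, the quotients of the minors in (2.1), so (2.1) is necessary. Conversely, no reduced column of a nonsingular matrix is zero. Hence (2.1) and $\Delta_{S_{k-1}}\ne0$ imply $\Delta_{S_k}\ne0$, and the elimination can be completed. For (b), write $PAR=L(UR)$. Part (c) follows by passing to the limit in (2.1). ∎

For $1\le|S|\le n-1$ define

$$\omega_S=\Delta_S\Big/\Big(\sum_{|S'|=|S|}\Delta_{S'}^2\Big)^{1/2}. \tag{2.2}$$

The numbers $\omega_S^2$ with $|S|=k$ form the determinantal probability measure of the span of the first $k$ columns. Lyons [9, Theorem 6.2] proved that the measure of a subspace is stochastically dominated by that of any larger subspace. By Strassen's theorem [12], samples from the two measures can then be coupled so that the first is contained in the second. Composing these couplings for consecutive $k$ gives the following form of the result.

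THEOREM 2.2 [9], [12]. *For every nonsingular $A$ there is a probability distribution on pivot sequences under which $\Pr(S_k=S)=\omega_S^2$ whenever $1\le k=|S|\le n-1$.*

Fix such a distribution for each $A$, and call a sample from it a *draw at $A$*. A drawn sequence will be kept as long as

$$PA(t)=L(t)U(t),\qquad \|L(t)-I\|_F\le n^{3/2},\qquad \|L(t)^{-1}-I\|_F\le n^{3/2}. \tag{2.3}$$

This test implies (1.1) for $T\ge n^{3/2}$. It also limits element growth, since it gives $\|U\|_2\le(1+n^{3/2})\|A\|_2$. Because the factors are bounded, the set of $t$ at which a given sequence passes is closed.

**Determinantal Restart Algorithm.**

(1) Set $t_0=0$.

(2) Make a fresh draw $\sigma$ at $A(t_0)$. Repeat until (2.3) holds at $t_0$.

(3) Use $\sigma$ on the largest interval $[t_0,t_1]\subset[0,1]$ on which (2.3) holds.

(4) If $t_1=1$, stop. Otherwise set $t_0=t_1$ and return to (2).

The path is assumed not to depend on the draws.

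**3. Upper Bounds.** We first introduce a length for matrix paths and bound it for polynomial paths, with no assumption on conditioning. Partial pivoting, moderate thresholds and large thresholds are then treated in turn. The proof of Theorem 3.5 is deferred to Appendix 1.

Let $\omega(t)$ be the vector of all the numbers (2.2) for $A(t)$, and put

$$\lambda=\int_0^1\|\omega'(t)\|_2\,dt .$$

The same integral over a subinterval will be called its *$\omega$-length*. Write $A(t)=Q(t)R(t)$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal.

LEMMA 3.1. *Wherever $A$ is differentiable,*

$$\tfrac12\|Q'\|_F^2\le\|\omega'\|_2^2\le n\|A'A^{-1}\|_F^2. \tag{3.1}$$

*If $A$ is polynomial of degree at most $d$, then $\lambda\le\pi d\,n(n-1)/2$.*

*Proof.* Let $E=A'A^{-1}$ and let $q_1,\dots,q_n$ be the columns of $Q$. The part of $\omega$ with $|S|=k$ is the exterior product $\omega^{(k)}=q_1\wedge\dots\wedge q_k$, which is the normalized exterior product of the first $k$ columns of $A$. Since $A'=EA$, its derivative is the component of

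$$\sum_{j\le k}q_1\wedge\dots\wedge Eq_j\wedge\dots\wedge q_k$$

orthogonal to $\omega^{(k)}$. That component has squared norm $\sum_{j\le k<i}(q_i^TEq_j)^2$. Summing over $k$,

$$\|\omega'\|_2^2=\sum_{j<i}(i-j)(q_i^TEq_j)^2 .$$

This gives the right half of (3.1). Next, $Q^TEQ=Q^TQ'+R'R^{-1}$, where the first term is skew-symmetric and the second is upper triangular. Hence $\|Q'\|_F^2=2\sum_{j<i}(q_i^TEq_j)^2$, which gives the left half.

For a standard Gaussian vector $g$, the length of the unit curve $\omega^{(k)}$ is $\pi$ times the expected number of zeros of $g^T\omega^{(k)}(t)$ in $[0,1]$; see [5, Theorem 3.1]. These are the zeros of $\sum_{|S|=k}g_S\Delta_S(A(t))$, which is almost surely a nonzero polynomial of degree at most $kd$. So the length is at most $\pi kd$, and $\lambda$ is at most the sum of these lengths over $k\le n-1$. ∎

The bound for partial pivoting is much smaller than $n!$, because each choice depends on the set of earlier pivot rows and not on their order.

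THEOREM 3.2. *For every $T\ge1$, $N(n,d,T)\le dn^32^n$. If a path of degree at most $d$ has at most $w$ nonzero subdiagonals, in the sense that $a_{ij}=0$ for $i>j+w$, then $N_T(A)\le1+d(w+1)^2n^{w+2}$.*

*Proof.* It is enough to take $T=1$. Consider the polynomials $\Delta_{S+i}^2-\Delta_{S+j}^2$ with $i<j$ and $i,j\notin S$. There are $\binom n22^{n-2}$ of them, each of degree at most $2nd$. Cut $[0,1]$ at the zeros of those that do not vanish identically. This makes at most $dn^32^{n-2}$ cuts. Inside each piece, partial pivoting with ties broken by row index selects a single sequence. By Lemma 2.1(c) that sequence is also admissible at the ends of the piece.

In the banded case, step $k$ involves only sets $S\subset\{1,\dots,k-1+w\}$ of size $k-1$, and only rows $i,j\le k+w$. There are at most $n^w$ such sets, and at most $(w+1)^2/2$ pairs for each. Multiplying by the $n$ steps and the degree $2nd$ gives the second bound. ∎

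A threshold $T$ allows about $T$ pivots to be chosen together. The next lemma is in substance the panel pivoting bound of Khabou, Demmel, Grigori and Gu [7], with a largest determinant in place of a rank revealing factorization.

LEMMA 3.3. *For every nonsingular $A$ and integer $b\ge1$ there is a factorization $PA=LU$ with $|l_{ij}|\le b$ and $\|L^{-1}\|_\infty\le2^{b-1}(1+b)^{n/b}$.*

*Proof.* Eliminate $b$ columns at a time, the last block possibly being smaller. In each block of the current Schur complement choose the rows whose determinant has largest modulus, and order them among themselves by partial pivoting. By Cramer's rule, the block unit lower triangular factor $L_B$ has entries of modulus at most 1. Its inverse is a product of $\lceil n/b\rceil-1$ block elimination matrices, each of $\infty$-norm at most $1+b$.

Now $L=L_B\operatorname{diag}(L_1,L_2,\dots)$, where the $L_j$ are the partial pivoting factors of the pivot blocks. Their entries have modulus at most 1, so $\|L_j^{-1}\|_\infty\le2^{b-1}$. Both assertions follow. ∎

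THEOREM 3.4. *Let $b$ be an integer with $1\le b\le T/2$, and put $G=b\,2^b(1+b)^{n/b}$. Then*

$$N_T(A)\le1+\sqrt2\,n^2G\lambda,\qquad N(n,d,T)\le3dn^4G .$$

*Proof.* By Lemma 2.1(b) we may work with $Q(t)$. Put $\kappa=n^{3/2}G/2$. Cut $[0,1]$ into at most $1+\sqrt{8n}\,\kappa\lambda$ pieces of $\omega$-length at most $1/(\sqrt{8n}\,\kappa)$.

At the left end $t_0$ of a piece, take $PQ(t_0)=LU$ from Lemma 3.3. Since $\|L\|_2\le nb$ and $\|L^{-1}\|_2\le\sqrt n\|L^{-1}\|_\infty$, we have $\|L\|_2\|L^{-1}\|_2\le\kappa$. For $t$ in the piece,

$$PQ(t)=L(I+H)U,\qquad H=L^{-1}P\big[Q(t)Q(t_0)^T-I\big]P^TL,$$

and (3.1) gives $\eta=\|H\|_2\le1/(2\sqrt n)$.

All leading submatrices of $I+H$ are therefore nonsingular, and $I+H=\hat L\hat U$. If $H$ is partitioned after row and column $k$, the part of column $k$ of $\hat L$ below the diagonal is $H_{21}(I+H_{11})^{-1}e_k$. Its 2-norm is at most $\eta/(1-\eta)\le1/\sqrt n$, so its 1-norm is at most 1. The lower factor $L\hat L$ of $PQ(t)$ thus has entries of modulus at most $2b\le T$. This proves the first bound, and the second follows from Lemma 3.1. ∎

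The upper bound in (1.3) follows from Theorem 3.2 when $T<2$. When $2\le T\le\sqrt n$, take $b=\lfloor T/2\rfloor\ge T/4$ and note that $b$ and $\log n$ are both at most $n/T$.

The perturbation argument just given pays a factor $\sqrt n\,\|L\|_2\|L^{-1}\|_2$. For a sequence known only to satisfy (2.3), the resulting loss is of order $n^{7/2}$. The next theorem avoids this loss entirely.

THEOREM 3.5. *Suppose that $[t_0,t_1]$ has $\omega$-length at most $1/6$. Then, with probability greater than $1/5$, a draw at $A(t_0)$ satisfies (2.3) at every $t\in[t_0,t_1]$.*

COROLLARY 3.6. *If $T\ge n^{3/2}$, then $N_T(A)\le1+6\lambda$ and $N(n,d,T)\le10dn^2$. The expected number of draws made by the determinantal restart algorithm is at most $5(1+6\lambda)$. On a path of degree at most $d$ it is at most $50dn^2$.*

*Proof.* Cut $[0,1]$ into at most $1+6\lambda$ pieces of $\omega$-length at most $1/6$. By Theorem 3.5, each piece has a sequence satisfying (2.3) throughout. Moreover, a draw made at any point of a piece other than its right end carries the algorithm at least to that end with probability greater than $1/5$, whatever happened before. So each piece receives at most 5 draws on average. Finally, in the polynomial case $1+6\lambda\le1+3\pi dn(n-1)\le10dn^2$. ∎

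This has a consequence in the setting of [3]. Suppose that $\|J(x)-J(y)\|_F\le\gamma\|x-y\|_2$ and $\|J(x)^{-1}\|_2\le\mu$ on a convex set, with $J$ continuously differentiable. By (3.1), the Jacobians along a polygon of length $\ell$ in that set have $\lambda\le\sqrt n\,\gamma\mu\ell$. Hence, if $\ell\le1/(6\sqrt n\,\gamma\mu)$, one draw at the first vertex serves the whole polygon with probability greater than $1/5$. The polygon may be that of the Newton iterates, which in exact arithmetic do not depend on the pivots.

**4. Examples and Lower Bounds.** Say that a path *forces $M$ sequences* if there are $M$ values of $t$ such that no sequence is $T$-admissible at two of them. Then $M$ different sequences are needed even if old ones are stored for later use. It suffices to construct pencils, that is, paths of degree 1.

LEMMA 4.1. *If a pencil that is nonsingular on $[0,1]$ forces $M$ sequences, then $N(n,d,T)\ge d(M-1)+1$.*

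*Proof.* Substitute $t=\frac12(1+C_d(2s-1))$, where $C_d$ is the Chebyshev polynomial of degree $d$. As $s$ runs through $[0,1]$, the variable $t$ sweeps $[0,1]$ $d$ times. List the values of $s$ at which the $M$ points are met, keeping only one visit at each turn. This gives $d(M-1)+1$ values, and consecutive ones share no admissible sequence. An interval served by one sequence contains at most one of them. ∎

THEOREM 4.2. *For every $T\ge1$ there is a pencil, nonsingular on $[0,1]$, that forces $\lfloor n^2/4\rfloor+1$ sequences.*

*Proof.* Let $V=(i^{\,j-1})$ be the Vandermonde matrix, for which every $\Delta_S(V)$ is nonzero. Let $c$ be the largest quotient $|\Delta_S(V)/\Delta_{S'}(V)|$ with $|S|=|S'|$, and fix $\Lambda>cT$. Suppose that the rows of $V$ are multiplied by weights that are distinct integer powers of $\Lambda$. By (2.1), the weight of a remaining row is at most $cT$ times that of the pivot row. So an admissible sequence must list the rows by decreasing weight.

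Put $p=\lfloor n/2\rfloor$ and $q=n-p$, and use the weights

$$\Lambda^{2i}\quad(1\le i\le p),\qquad \rho\Lambda^{-2pj}\quad(0\le j<q),$$

where $\rho=(1-t)\Lambda+t\Lambda^{2pq+1}$. At $\rho=\Lambda^{2s+1}$, for $s=0,\dots,pq$, these are distinct integer powers of $\Lambda$. The $j$th weight of the second kind exceeds the $i$th of the first kind exactly when $i+pj\le s$, which holds for exactly $s$ pairs. The $pq+1$ orders are therefore different. ∎

Lemma 4.1, Theorem 4.2 and Corollary 3.6 prove (1.4). Together with Lemma 4.1, the next theorem supplies the lower bounds in (1.3) and (1.5).

THEOREM 4.3. *Let $T\ge1$ and $m=\lfloor(n-2)/(15T\log3T)\rfloor$, or let $T=1$ and $m=\lfloor n/2\rfloor-1$. Put $\delta=1/(3T)$. There is a nonsingular matrix $A_0$ with second row $\delta e_1^T$ such that*

$$A(t)=A_0+\delta t\,e_1e_1^T=(I+te_1e_2^T)A_0,\qquad0\le t\le1, \tag{4.1}$$

*forces $2^m$ sequences. The same is true of $(I+te_1e_2^T)Q$ for some orthogonal $Q$, and every matrix on this second path has spectral condition number less than 3.*

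The proof is in Appendix 1. The elimination passes through $m$ stages, and in each of them two rows compete with entries $\xi$ and $1-\xi$. For general $T$, the next stage receives the value

$$K\,\frac{\min(\xi,1-\xi)}{\max(\xi,1-\xi)},\qquad K>T .$$

Both branches of this map cover $[0,1]$, and they do so from points at which the threshold leaves no choice. The large factor $K$ cannot be produced by a large multiplier, since the threshold forbids one. It is built up instead over $O(T\log3T)$ forced steps, by a version of Wilkinson's growth matrix [15] with small multipliers.

COROLLARY 4.4. *With $T$ and $m$ as in Theorem 4.3, each of the following forces $2^m$ sequences:*

(a) *the Jacobian along the solution curve of $F(x)=\delta te_2$, $0\le t\le1$, for some $F$ that is linear except for one quadratic term;*

(b) *the nonsingular matrices $I-hJ$, $\frac12\le h\le1$, for some fixed $J$;*

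(c) *some nonsingular pencil, even if its columns may be permuted arbitrarily at each $t$ before (1.1) is tested.*

*Proof.* For (a), take $F(x)=A_0x+\frac12\delta x_1^2e_1$. The second equation says that $x_1=t$, the solution is then unique, and $F'(x)=A(t)$.

For (b), let $B=\delta e_1e_1^T+\varepsilon I$, $J=-A(-1)B^{-1}$ and $h=1/(1+t)$. Then

$$I-hJ=\big[A(t)+\varepsilon(1+t)I\big]\,hB^{-1}.$$

For small $\varepsilon>0$ this matrix is nonsingular on the whole interval. By Lemma 2.1(b) and (c), at each of the $2^m$ points it has no admissible sequences other than those of $A(t)$.

For (c), let $W=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)V^T$, with $V$ as in Theorem 4.2. Let the permutation matrix $\Pi$ bring the set $Z$ of $k$ columns to the front. For $|S|=k$ the Cauchy–Binet formula gives

$$\Delta_S(AW\Pi)=\pm\varepsilon^{k(k+1)/2}\big[\Delta_Z(V)\Delta_S(A)+O(\varepsilon)\big].$$

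Since $\Delta_Z(V)\neq0$, an inequality (2.1) that fails for $A(t)$ also fails for $A(t)W\Pi$ when $\varepsilon$ is small. Only finitely many $t$, $\sigma$ and $\Pi$ are involved, so one $\varepsilon$ serves for all. ∎

Part (c) applies in particular to complete pivoting and rook pivoting. No bound on the condition number is claimed in this corollary.

**5. Conclusion.** A pivot sequence can be reused locally, as in [3], but no fixed threshold keeps the worst-case number of restarts along a segment polynomial in $n$. Neither good conditioning nor advance knowledge of the path changes this. If the usual test is replaced by (2.3), then $O(dn^2)$ sequences cover any path of degree $d$ with polynomial element growth, and no finite threshold gives a smaller order.

Three gaps remain. The exponents in (1.3) differ by a factor of order $\log^23T$. The exponential base for partial pivoting is located only between $\sqrt2$ and 2. For $\sqrt n<T<n^{3/2}$ the bounds do not match, so the infimum of the $\alpha$ for which $N(n,1,n^\alpha)$ is polynomial is known only to lie in $[1,\frac32]$. In addition, the restart rule takes no account of fill, and we have not considered the cost of making a draw.

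**Appendix 1.** Theorems 3.5 and 4.3 are proved here.

*Proof of Theorem 3.5.* Part 1: The leading minors stay away from zero.

Put $v_S=\int_{t_0}^{t_1}|\omega_S'(t)|\,dt$. Minkowski's integral inequality gives

$$\sum_Sv_S^2\le\Big(\int_{t_0}^{t_1}\|\omega'\|_2\,dt\Big)^2\le\frac1{36}, \tag{A.1}$$

where the sum is over sets of all sizes from 1 to $n-1$. Call $S$ *fragile* if $v_S>|\omega_S(t_0)|/3$. By Theorem 2.2, the probability that some $S_k$ is fragile is at most

$$\sum_{S\text{ fragile}}\omega_S(t_0)^2\le9\sum_Sv_S^2\le\frac14 .$$

Sets with $\omega_S(t_0)=0$ are never drawn. So, if no $S_k$ is fragile,

$$|\omega_{S_k}(t)|\ge\tfrac23|\omega_{S_k}(t_0)|>0\qquad(1\le k<n,\ t_0\le t\le t_1), \tag{A.2}$$

and $PA(t)=L(t)U(t)$ exists on the whole interval.

Part 2: The neighboring minors stay small in comparison.

Write $S'\sim S$ if $S'$ arises from $S$ by exchanging one row. A set of size $k$ has $k(n-k)$ such neighbors. The number $M_S=|\omega_S(t_0)|+v_S$ bounds $|\omega_S|$ on the interval, and (A.1) gives $\sum_{|S|=k}M_S^2\le(7/6)^2$ for each $k$. Define

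$$Y=\sum_{k=1}^{n-1}\ \sum_{S'\sim S_k}\frac{M_{S'}^2}{\omega_{S_k}(t_0)^2}.$$

As usual in volume sampling [1], the denominators cancel against the probabilities, and

$$\mathbf E\,Y\le\sum_{k=1}^{n-1}k(n-k)\sum_{|S'|=k}M_{S'}^2\le\frac{49}{216}\,n^3 .$$

By Markov's inequality, $\Pr(Y>4n^3/9)\le49/96$. Hence (A.2) and $Y\le4n^3/9$ hold together with probability at least $1-\frac14-\frac{49}{96}=\frac{23}{96}>\frac15$. Assume from now on that they do.

Part 3: The bounds on the factors.

Partition $PA(t)$ and $L(t)$ after row and column $k$, and let

$$X_k=(PA)_{21}(PA)_{11}^{-1}=L_{21}L_{11}^{-1}.$$

By Cramer's rule the entries of $X_k$ are the quotients $\pm\omega_{S'}(t)/\omega_{S_k}(t)$ with $S'\sim S_k$. Therefore

$$\sum_{k=1}^{n-1}\|X_k\|_F^2\le\tfrac94Y\le n^3 .$$

The last column of $X_k$ is the part of column $k$ of $L$ below the diagonal. Since $(L^{-1})_{21}=-L_{22}^{-1}X_k$, the first row of $-X_k$ is the part of row $k+1$ of $L^{-1}$ to the left of the diagonal. Both inequalities in (2.3) follow. ∎

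*Proof of Theorem 4.3.* Part 1: The matrix.

Let $r\ge0$ be an integer with $2+m(r+2)\le n$, and let $\gamma_1,\dots,\gamma_m$ be real numbers. They will be chosen in Parts 3 and 4. Put

$$K=\delta^2(1+\delta)^r .$$

Apart from rows 1 and 2, reserve for each stage $j=1,\dots,m$ a group of $r$ *amplifying rows* $(j,1),\dots,(j,r)$ and two *decision rows* $\alpha_j,\beta_j$. Define

$$f_{j,i}=\sum_{s=i}^re_{(j,s)}+e_{\alpha_j}-e_{\beta_j}\quad(1\le i\le r+1),\qquad g_j=e_{\alpha_j}+e_{\beta_j},$$

together with $f_{m+1,1}=0$ and $g_0=e_1$. The first column of $A(t)$ is

$$c_0=(1-\delta+\delta t)e_1+\delta e_2+\delta f_{1,1}.$$

It is followed, for $j=1,\dots,m$ in turn, by the $r+1$ columns

$$b_{j,i}=e_{(j,i)}-\delta f_{j,i+1}\qquad(i=1,\dots,r),$$

$$c_j=-\delta g_{j-1}+\gamma_je_{\alpha_j}+(1-\gamma_j)e_{\beta_j}+\delta f_{j+1,1}.$$

The columns listed after $c_0$ are linearly independent. Indeed, $g_1,\dots,g_m$ are orthogonal to every $b_{j,i}$, the matrix $(g_i^Tc_j)_{i,j\ge1}$ is unit upper triangular, and the $b_{j,i}$ form a unit triangular matrix in the amplifying rows. These columns all vanish in row 2. Append constant columns that complete them to a basis of the hyperplane $\{x:x_2=0\}$. The resulting matrix $A(t)$ is nonsingular, its second row is $\delta e_1^T$, and it has the form (4.1).

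Since $f_{j,i}-b_{j,i}=(1+\delta)f_{j,i+1}$, we have

$$f_{j,1}-(1+\delta)^r(e_{\alpha_j}-e_{\beta_j})\in\operatorname{span}(b_{j,1},\dots,b_{j,r}). \tag{A.3}$$

Part 2: The elimination is forced.

Define

$$u_0=1-\delta+\delta t,\qquad \xi_j=\gamma_j+\frac K{u_{j-1}},\qquad u_j=\max(\xi_j,1-\xi_j). \tag{A.4}$$

Call $t\in[0,1]$ *decisive* if $0\le\xi_j\le1$ and $T(1-u_j)<u_j$ for $j=1,\dots,m$. We claim that at a decisive $t$ every $T$-admissible sequence begins as follows. It takes row 1. Then, in each stage $j$, it takes the amplifying rows in order, followed by $\alpha_j$ if $\xi_j>\frac12$ and by $\beta_j$ if $\xi_j<\frac12$.

We prove this by induction, together with the assertion that the reduced column belonging to $c_j$, $j\ge1$, is

$$z_j=y_j+\xi_je_{\alpha_j}+(1-\xi_j)e_{\beta_j}+\delta f_{j+1,1}. \tag{A.5}$$

Here $\|y_j\|_\infty\le\delta$, and $y_j$ is supported on row 2 and the rejected decision rows of earlier stages.

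The first column is $z_0=y_0+u_0e_1+\delta f_{1,1}$ with $y_0=\delta e_2$. As $u_0\ge\frac23>T\delta$, only row 1 passes the threshold test.

Suppose that the stages before $j$ are complete. When its turn comes, $b_{j,i}$ vanishes in all rows chosen so far, and so it is its own reduced column. It has a 1 in row $(j,i)$ and entries of modulus at most $\delta<1/T$ elsewhere. Thus the amplifying rows are taken in order.

Now form $c_j+(\delta/u_{j-1})z_{j-1}$, and use (A.3) to replace $f_{j,1}$ in it by $(1+\delta)^r(e_{\alpha_j}-e_{\beta_j})$. The result differs from $c_j$ by a combination of earlier columns, and its entries are as follows.

- In the pivot row of $z_{j-1}$ the entry is $-\delta+\delta=0$. In all other chosen rows it is also zero.
- If $j\ge2$, the entry in the rejected row of stage $j-1$ is $-\delta+\delta(1-u_{j-1})/u_{j-1}$, which lies in $[-\delta,0]$.
- The entries of $y_{j-1}$ are multiplied by $\delta/u_{j-1}\le\frac23$.
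- The entries in rows $\alpha_j$ and $\beta_j$ are $\gamma_j+K/u_{j-1}=\xi_j$ and $1-\xi_j$.
- The remaining part is $\delta f_{j+1,1}$.

So this vector is the reduced column, and (A.5) holds. One decision row carries $u_j\ge\frac12$. The other carries $1-u_j<u_j/T$, and every further entry has modulus at most $\delta<u_j/T$. Only the first of these rows passes the test, which completes the induction.

It remains to find a decisive $t$ for each of the $2^m$ possible lists of decisions.

Part 3: General $T$.

Take $\gamma_j=-K$, and let $r$ be the least integer for which $K\ge1/\delta=3T$. Since $\log(1+\delta)\ge\delta/(1+\delta)\ge1/(4T)$,

$$r+2\le12T\log3T+3\le15T\log3T .$$

Hence the stated value of $m$ satisfies $2+m(r+2)\le n$. The middle relation in (A.4) becomes $u_{j-1}=K/(K+\xi_j)$.

Given a list of decisions, start from $u_m=1$ and work backward. Put $\xi_j=u_j$ if $\alpha_j$ is wanted, and $\xi_j=1-u_j$ if $\beta_j$ is wanted. Then put $u_{j-1}=K/(K+\xi_j)$. By induction every $\xi_j$ lies in $[0,1]$ and every $u_j$ lies in $[K/(K+1),1]$. In particular $u_j=\max(\xi_j,1-\xi_j)$ and $(1-u_j)/u_j\le1/K<1/T$. Also $u_0\ge1/(1+\delta)\ge1-\delta$, so $u_0$ corresponds to some $t\in[0,1]$. This $t$ is decisive and produces the given list.

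Part 4: Partial pivoting.

For $T=1$ take $r=0$. Then $K=\frac19$, and $m=\lfloor n/2\rfloor-1$ is allowed. Let $I_0=(\frac23,1)$. Given a nonempty open interval $I_{j-1}\subset(\frac12,1)$, choose $\gamma_j$ so that the open interval

$$\{\gamma_j+K/u:\ u\in I_{j-1}\}$$

has midpoint $\frac12$. Its length is at most $\frac19$, so its open upper half $I_j$ again lies in $(\frac12,1)$.

Start from any $u_m\in I_m$ and work backward as before. Either choice $\xi_j=u_j$ or $\xi_j=1-u_j$ lies in the displayed interval and determines some $u_{j-1}\in I_{j-1}$. The resulting $t$ lies in $(0,1)$ and is decisive, because every $u_j$ lies in $(\frac12,1)$.

Part 5: The orthogonal form.

Write $A_0=QR$. Then $A(t)R^{-1}=(I+te_1e_2^T)Q$, and this matrix has the same admissible sequences as $A(t)$ by Lemma 2.1(b). Its condition number is that of $I+te_1e_2^T$, which is at most $(3+\sqrt5)/2<3$ for $0\le t\le1$. ∎
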